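# A scalar potential for Lyapunov functions of 2×2 systems with source terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gugat used hyperbolic weights to prove exponential $L^2$-decay for classical solutions of quasilinear $2\times2$ balance laws. His theorem assumes a priori bounds on the speeds, a linearly bounded source term, a short interval and small feedback gains. We give a short proof with the same Lyapunov function and the same rate. The two weights are the characteristic derivatives of one scalar potential, and the condition on the parameters says that this potential is a subsolution of the telegraph equation. The interior terms in the energy estimate then cancel. We also obtain explicit values for the gains and the rate. Two independent sections treat the linear example of Bastin and Coron and a sufficient condition for instability.

## 1 Introduction

Quadratic Lyapunov functions with exponential weights became a standard tool in boundary stabilization through [Cor99] and [CdNB07]. General diagonal weights for linear $2\times2$ systems are analyzed in [BC11], and quasilinear systems with small source terms in [GPR18]. Semilinear systems are treated in [Hay21], where an example uses affine weights.

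In [Gug24], Gugat introduces weights that combine $\cosh$ and $\sinh$. His main stabilization result, Theorem 1 of that paper, gives a length condition and a decay rate for quasilinear systems. The original proof is the only one known to us. It expands the derivative of each weight in terms of both weights, estimates the four resulting products of a weight and a squared component, and obtains the length condition from a supremum over two parameters.

We keep Gugat's Lyapunov function and his treatment of the boundary, and replace these three steps. The first two give way to d'Alembert's factorization of the wave operator and the product rule. The third gives way to an explicit choice of the parameters. The underlying link between two-speed systems and the telegraph equation is classical, see [Gol51] and [Kac74]. Here we apply it to the weights.

Section 2 fixes the system and the hypotheses. Sections 3 and 4 contain the entire proof of the stabilization theorem, which uses no cited result. Section 5 treats the example of Bastin and Coron and covers Proposition 3 of [Gug24]. Section 6 proves the qualitative part of the instability result, Theorem 2 of [Gug24], and corrects its explicit condition.

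## 2 The quasilinear system and the hyperbolic weights

Let $\delta=(\delta_+,\delta_-)$ be a classical solution on $[0,T]\times[0,L]$ of the closed loop system

$$\partial_t\delta_\pm+\lambda_\pm(\delta)\,\partial_x\delta_\pm=G_\pm(\delta),\tag{1}$$

$$\delta_+(t,0)=k_0\,\delta_-(t,0),\qquad \delta_-(t,L)=k_L\,\delta_+(t,L).\tag{2}$$

As in [Gug24], we assume that along this solution

$$c\le\pm\lambda_\pm(\delta)\le d,\qquad |\partial_x(\lambda_\pm(\delta))|\le\varepsilon_0,\tag{3}$$

$$|G_\pm(\delta)|\le\mathcal M\,(|\delta_+|+|\delta_-|),\tag{4}$$

with constants $d\ge c>0$ and $\varepsilon_0,\mathcal M\ge0$. We put $K=3\mathcal M+\varepsilon_0$.

For $\psi>0$ and $\upsilon\in(\tanh^2(\psi L/2),1]$, the weights

$$h_\pm(y)=\sqrt\upsilon\cosh(\psi y)\mp\sinh(\psi y)$$

are positive for $|y|\le L/2$. This range of $\upsilon$ contains the range $(\tanh^2(\psi L),1]$ of [Gug24]. The Lyapunov function is

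$$\mathcal E(t)=\frac12\int_0^L h_+(x-\tfrac L2)\,\delta_+^2+h_-(x-\tfrac L2)\,\delta_-^2\,dx .$$

The conditions on the parameters and the gains, which are (25) and (26) in the arXiv version of [Gug24], read

$$K\le c\,\psi\,\frac{1-\upsilon}{2\sqrt\upsilon},\tag{5}$$

$$k_0^2,\;k_L^2\le\frac cd\,q,\qquad\text{where}\quad q=\frac{h_+(L/2)}{h_-(L/2)}=\frac{\sqrt\upsilon-\tanh(\psi L/2)}{\sqrt\upsilon+\tanh(\psi L/2)}.\tag{6}$$

## 3 Definition and properties of the potential

With $\gamma=c\,\psi\sqrt\upsilon$, define the potential and its characteristic derivatives by

$$\Phi(t,x)=e^{\gamma t}\cosh\big(\psi(x-\tfrac L2)\big),\qquad w_\pm=\Phi_t\mp c\,\Phi_x=c\,\psi\,e^{\gamma t}\,h_\pm(x-\tfrac L2)>0 .$$

**Lemma 1.** *If (3) and (5) hold, then $\pm\partial_xw_\pm<0$ and*

$$\partial_tw_\pm+\lambda_\pm\,\partial_xw_\pm\le-K\,(w_++w_-).\tag{7}$$

**Proof.** Multiplied by $2\gamma$, condition (5) becomes $\gamma^2+2K\gamma\le c^2\psi^2$. This is the telegraph inequality $\Phi_{tt}+2K\Phi_t\le c^2\Phi_{xx}$. Therefore

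$$(\partial_t\pm c\,\partial_x)\,w_\pm=\Phi_{tt}-c^2\Phi_{xx}\le-2K\Phi_t=-K(w_++w_-).$$

Since $\partial_tw_\pm=\gamma w_\pm>0$, this forces $\pm\partial_xw_\pm<0$. Hence $\lambda_\pm\partial_xw_\pm\le\pm c\,\partial_xw_\pm$ by (3), and (7) follows. ∎

## 4 The potential for quasilinear systems: Stabilization

Assume (5) and (6). By (1), (3), (4) and $2|\delta_+\delta_-|\le\delta_+^2+\delta_-^2$, the squares $e_\pm=\delta_\pm^2$ satisfy

$$\partial_te_\pm+\partial_x(\lambda_\pm e_\pm)=(\partial_x\lambda_\pm)\,e_\pm+2\,\delta_\pm G_\pm\le K\,(e_++e_-).\tag{8}$$

Multiply (8) by $w_\pm$ and (7) by $e_\pm$, and add the four inequalities. The right-hand sides contribute $K(w_++w_-)(e_++e_-)$ and its negative, so they cancel. With the flux $J=\lambda_+w_+e_++\lambda_-w_-e_-$, the product rule gives

$$\partial_t(w_+e_++w_-e_-)+\partial_xJ\le0.\tag{9}$$

We have $w_-=q\,w_+$ at $x=0$ and $w_+=q\,w_-$ at $x=L$. So (2), (3) and (6) yield

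$$J(t,0)\le(d\,k_0^2-c\,q)\,w_+e_-\le0,\qquad J(t,L)\ge(c\,q-d\,k_L^2)\,w_-e_+\ge0 .$$

Integrating (9) over $[0,L]$ now shows that $e^{\gamma t}\mathcal E(t)$ is nonincreasing.

It remains to find parameters under the length condition $2KL<c$. Take

$$\upsilon=1-\frac{2KL}{c},\qquad\psi=\frac{\sqrt\upsilon}{L}.\tag{10}$$

Then (5) holds with equality, and $\gamma=c/L-2K$. The inequality $\tanh z<z$ for $z>0$ gives both $\upsilon>\tanh^2(\psi L)$ and $q>1/3$. By Lemma 1 the weights are monotone, so their values lie between $h_+(L/2)$ and $h_-(L/2)<3\,h_+(L/2)$.

This completes the proof of the following statement, which contains Theorem 1 of [Gug24].

**Theorem 1.** *Let $\delta$ be a classical solution of (1), (2) on $[0,T]\times[0,L]$ that satisfies (3) and (4).*

**a)** *If $\psi>0$ and $\upsilon\in(\tanh^2(\psi L/2),1]$ satisfy (5) and (6), then*

$$\mathcal E(t)\le e^{-c\psi\sqrt\upsilon\,(t-s)}\,\mathcal E(s)\qquad(0\le s\le t\le T).$$

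**b)** *If $(2\varepsilon_0+6\mathcal M)L<c$, then (10) defines $\psi>0$ and $\upsilon\in(\tanh^2(\psi L),1]$ that satisfy (5). If in addition $k_0^2,\,k_L^2\le c/(3d)$, then (6) holds, and for $t\in[0,T]$*

$$\|\delta(t,\cdot)\|_{L^2}^2\le3\,\exp\Big(-\big(\tfrac cL-2\varepsilon_0-6\mathcal M\big)\,t\Big)\,\|\delta(0,\cdot)\|_{L^2}^2 .$$

**Remark 1.** Part a) also covers intervals twice as long. If $KL<c$, the pair $\upsilon=1-KL/c$, $\psi=2\sqrt\upsilon/L$ is admissible and satisfies (5). Hence $\mathcal E$ decays exponentially for all gains that satisfy (6) with this pair.

**Remark 2.** Conditions (5) and (6) must refer to the same pair $(\psi,\upsilon)$, as they do in Gugat's proof. To see this, let $\lambda_\pm=\pm c$, $d=c$ and $G_\pm=\mathcal M(\delta_++\delta_-)$ with $0<6\mathcal ML<c$. Then $\delta_\pm=c\pm\mathcal M(2x-L)$ is a stationary solution for

$$k_0=k_L=\frac{c-\mathcal ML}{c+\mathcal ML}.$$

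Yet these gains satisfy (6) for $\upsilon=1$ and small $\psi$.

## 5 The example of Bastin and Coron: Stability with a potential for the state

For $\mathcal M>0$ and $|k|<1$, consider the system from [BC16]

$$\partial_t\delta_\pm\pm\partial_x\delta_\pm+\mathcal M\delta_\mp=0,\qquad\delta_+(t,0)=k\,\delta_-(t,0),\qquad\delta_-(t,L)=\delta_+(t,L).\tag{11}$$

It generates a strongly continuous semigroup on $L^2$. Initial states in $H^1$ that satisfy the boundary conditions give solutions in $C([0,\infty);H^1)\cap C^1([0,\infty);L^2)$, see [BC16, Appendix A]. We compute with such solutions.

Proposition 3 of [Gug24] asserts exponential stability for $\mathcal ML<1/2$ and all $|k|<1$. The argument there optimizes the interior and boundary conditions separately over $(\psi,\upsilon)$, so it does not reach gains close to $\pm1$. The assertion is nevertheless true: Huang, Wang and Zhou [HWZ23] found the exact stability region by spectral analysis. We give a direct proof of stability in that region. It combines the classical Riccati substitution with a perturbed energy in the manner of [KZ90].

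Put $\theta=\frac\pi4+\arctan k$ and $r=\tan\theta=\frac{1+k}{1-k}>0$. The functions $S=\delta_++\delta_-$ and $D=\delta_+-\delta_-$ satisfy

$$S_t+D_x+\mathcal MS=0,\qquad D_t+S_x-\mathcal MD=0,\qquad S(t,0)=-rD(t,0),\qquad D(t,L)=0.$$

For the potential $\varphi(t,x)=-\int_x^LS(t,y)\,dy$ this gives

$$\varphi_x=S,\qquad\varphi_t=-D-\mathcal M\varphi,\qquad\varphi_{tt}=\varphi_{xx}+\mathcal M^2\varphi .$$

Assume that $\mathcal ML<\frac\pi2+\theta$. Then $m(x)=\mathcal M\tan(\theta-\mathcal Mx)$ is smooth on $[0,L]$, with $m'=-\mathcal M^2-m^2$ and $m(0)=r\mathcal M$. Hence $P=\varphi_t$ and $Q=\varphi_x-m\varphi$ solve

$$P_t=Q_x+mQ,\qquad Q_t=P_x-mP,\qquad Q(t,0)=rP(t,0),\qquad P(t,L)=0 .$$

In particular,

$$(P^2+Q^2)_t=2(PQ)_x,\qquad 2(PQ)_t=(P^2+Q^2)_x+2m\,(Q^2-P^2).\tag{12}$$

Let $\mu=2\max|m|>0$, $g(x)=e^{\mu(L-x)}-1$ and $A=g(0)(1+r^2)/r$. Define

$$W(t)=\int_0^LP^2+Q^2\,dx,\qquad V(t)=A\,W(t)-2\int_0^Lg\,PQ\,dx .$$

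Since $A\ge2g(0)$, we have $\frac A2W\le V\le\frac{3A}2W$. From (12), $g(L)=0$ and $g'+2|m|g\le-\mu$ we obtain

$$V'=\big(g(0)(1+r^2)-2Ar\big)P(t,0)^2+\int_0^Lg'\,(P^2+Q^2)-2gm\,(Q^2-P^2)\,dx\le-\mu W .$$

So $V$ and $W$ decay exponentially.

Finally, $W$ is equivalent to $\|\delta\|_{L^2}^2$. Indeed, $(P,Q)$ differs from $(-D,S)$ by bounded multiples of $\varphi$. Solving $\varphi_x=S$ and $\varphi_x-m\varphi=Q$ with $\varphi(t,L)=0$ bounds $\|\varphi\|_{L^2}$ both by $L\|S\|_{L^2}$ and by $Le^{\mu L/2}\|Q\|_{L^2}$.

The decay estimate extends to all $L^2$ initial states by density. Applying it to $\partial_t\delta$ and using (11) gives decay in $H^1$. We arrive at the following result.

**Proposition 1.** *If $\mathcal M>0$, $|k|<1$ and*

$$\mathcal ML<\tfrac{3\pi}4+\arctan k,$$

*then (11) is exponentially stable in $L^2$, and in $H^1$ for initial states that satisfy the boundary conditions. In particular, this holds for every $|k|<1$ when $\mathcal ML\le\pi/2$.*

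**Remark 3.** For $\mathcal ML=\frac{3\pi}4+\arctan k$ there is the stationary solution $S=\sin(\theta-\mathcal Mx)$, $D=-\cos(\theta-\mathcal Mx)$. So the bound cannot be enlarged.

## 6 Exponential weights for quasilinear systems: Instability

We return to (1)–(3) and follow Section 8 of [Gug24]. Replace (4) by $\delta_\pm G_\pm\ge\mathcal N\delta_\pm^2$, where $\mathcal N>\varepsilon_0$. For $\eta>0$ take $\upsilon=1$ and $\psi=\eta/L$, so that the weights in $\mathcal E$ are $p_\pm=e^{\mp\psi(x-L/2)}$. The identity in (8) gives

$$\partial_t(p_\pm e_\pm)+\partial_x(\lambda_\pm p_\pm e_\pm)\ge(2\mathcal N-\varepsilon_0-\psi d)\,p_\pm e_\pm .$$

If $k_0^2,\,k_L^2\ge\frac dc e^{-\eta}$, the flux $\lambda_+p_+e_++\lambda_-p_-e_-$ is nonnegative at $x=0$ and nonpositive at $x=L$. Adding the two inequalities and integrating proves the next statement.

**Proposition 2.** *Let $\delta$ be a classical solution of (1), (2) that satisfies (3) and $\delta_\pm G_\pm\ge\mathcal N\delta_\pm^2$ with $\mathcal N>\varepsilon_0$. Suppose that for some $\eta>0$*

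$$(2\mathcal N-\varepsilon_0)L\ge\eta\,d,\qquad k_0^2,\;k_L^2\ge\tfrac dc\,e^{-\eta}.$$

*Then $\mathcal E$, with $\upsilon=1$ and $\psi=\eta/L$, is nondecreasing on $[0,T]$. For fixed $c,d,\varepsilon_0,\mathcal N$ and fixed nonzero gains, such an $\eta$ exists whenever $L$ is large enough.*

**Remark 4.** Theorem 2 of [Gug24] has $(\mathcal N-\varepsilon_0)L>\eta c$ in place of our first inequality. This implies ours if $d\le2c$, but it is not sufficient in general. It holds, together with the condition on the gains, for

$$L=c=\varepsilon_0=1,\qquad d=4,\qquad\mathcal N=12,\qquad\eta=10,\qquad k_0=k_L=e^{-4}.$$

However, with $\lambda_\pm=\pm4$ and $G_\pm=12\,\delta_\pm$ there is the decaying solution $\delta_+=e^{4(x-t)}$, $\delta_-=e^{4(1-x-t)}$.

## 7 Conclusions

Gugat's stabilization theorem follows from pairing the inequality (8) for the squared state with its adjoint (7). The hyperbolic weights satisfy (7) because they derive from a subsolution of the telegraph equation. Like the original theorem, our statement concerns the $L^2$-norm of a given classical solution with the bounds (3) and (4), and it does not assert global existence. A natural next question is whether potentials on a graph give useful weights for networks.
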